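# The Price of an Accomplice: Unknown Worker Recruitment with Bounded Leakage to Colluding Workers

Claude

*Autonomous unpublished manuscript*

**Abstract**—A crowdsensing platform that learns its workers' qualities also exposes them, because a worker can manipulate its own quality and watch who gets recruited. We ask whether this attack is more expensive to resist when the attacker has an accomplice. We bound the maximal leakage of a worker's entire quality record to all of its rivals, and determine the minimax regret under a budget $B$ up to logarithmic factors. With two bits of leakage, the regret is $B^{4/7}$ against one rival and $B^{16/27}$ against two or more. The latter rises to $B^{3/5}$ if the guarantee must hold for every value of the platform's random seed. When the seed is disclosed after the task, we solve the problem at every bounded leakage level of at least $\log_2 3$ bits. At $\log_2(2m)$ bits, one accomplice raises the regret exponent from $2^m/(2^{m+1}-1)$ to $2^m(3\cdot2^m-4)/(6(2^m-1)^2)$, and further accomplices do not change it. The lower bounds hold for all sequential policies.

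**Index Terms**—Collusion, maximal leakage, mobile crowdsensing, multi-armed bandit, worker recruitment

## 1 Introduction

In Mobile CrowdSensing (MCS), a platform pays workers to collect data. It rarely knows their Qualities of Completing tasks (QoCs) in advance, so it must learn them while spending its budget. Zhao et al. [1] model this as a budgeted multi-armed bandit. They motivate privacy by a specific attack: a worker adjusts its own QoC, follows the published recruitment results, and infers the range in which a competitor's quality lies.

Their defence is differential privacy for a single observed QoC. This offers little protection to a worker's mean quality, which affects every observation of that worker. Nor can the mean be hidden completely, since a good policy mostly recruits the best worker. We therefore limit the number of bits that the recruitment results reveal about a worker's whole record. The attacker in [1] acts alone. In this paper, we ask what it costs the platform if the attacker brings an accomplice.

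**A Toy Example.** Suppose that the platform tests its workers, drops the clear losers, tests again, and commits to one worker. Let A be the target and C its only rival. Then C can see four outcomes: A wins or loses, early or late. This is two bits. Now add an accomplice C′, whose quality lies where the platform is undecided about dropping it. While A and C are still competing, a small change in A's results can decide the fate of C′. The two late outcomes become four.

One might hope that a better policy avoids such situations for free. We prove that none does. Our contributions are as follows:

1) We formulate recruitment with bounded leakage to rivals who collude and choose their QoCs adaptively.
2) We propose a Grid-Rounded Elimination (GRE) algorithm whose leakage bound does not depend on the number of rivals. It can also provide differential privacy for single QoCs.
3) We prove matching lower bounds. When the seed is disclosed after the task, the optimal exponents at $\log_2 4,\log_2 6,\log_2 8,\dots$ bits are $16/27,\ 80/147,\ 352/675,\dots$ for three or more workers. The two-worker baseline is the sequence $4/7,\ 8/15,\ 16/31,\dots$ familiar from batched bandits [5].
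4) At two bits, we also settle the role of the seed. Keeping it secret forever does not improve $16/27$. Requiring the guarantee for every seed gives exactly $3/5$.

Section 2 gives the models, and Section 3 presents GRE. Section 4 proves its optimality, and Section 5 treats the two-bit case. Sections 6–8 contain related works, a discussion and the conclusion.

## 2 Models and Problem

### 2.1 System Overview

The platform has a budget $B$ and workers $\mathcal N=\{1,\dots,N\}$, where $N\ge2$. Recruiting worker $i$ has a public cost $c_i\in[1,c_*]$.

**Definition 2.1 (Record, Policy and Schedule).** The *record* of worker $i$ is $X_i=(X_{i,1},X_{i,2},\dots)$, where $X_{i,k}\in[0,1]$ is its QoC on its $k$-th recruitment. A *policy* $\Psi$ draws a random seed $\omega$. In each slot, it uses $\omega$ and the QoCs seen so far to recruit a worker or stop. Its total cost never exceeds $B$. The *schedule* $S$ is the published sequence of recruited workers, and $z_i$ counts the occurrences of $i$ in it.

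**Definition 2.2 (Regret).** In an *instance*, the records are independent and each $X_i$ is i.i.d. with mean $q_i$. Worker $i$ has *density* $\theta_i=q_i/c_i$ and *gap* $\theta_*-\theta_i$, where $\theta_*=\max_j\theta_j$. The regret is

$$B\theta_*-\sum_iq_i\mathbb E[z_i]=\sum_i(\theta_*-\theta_i)\,\mathbb E[c_iz_i]+\theta_*\,\mathbb E\Big[B-\sum_ic_iz_i\Big].\tag{1}$$

Its supremum over instances is denoted by $R(\Psi)$.

The benchmark $B\theta_*$ is within 1 of the integer knapsack optimum.

### 2.2 Leakage Model

Fix a *target* $i$, and call the other workers its *rivals*. A *coalition strategy* $\sigma$ specifies the QoC of each recruited rival as a function of the schedule so far.

**Definition 2.3 (Leakage).** Let $M_i(\omega,\sigma)$ be the number of distinct schedules obtained as $X_i$ ranges over all records. Define

$$\Lambda=\max_i\sup_\sigma\mathbb E_\omega[M_i(\omega,\sigma)],\qquad \Lambda_{\max}=\max_i\sup_{\sigma,\omega}M_i(\omega,\sigma),$$

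$$\Lambda_{\rm sec}=\max_i\sup_\sigma\sum_s\sup_{X_i}\mathbb P_\omega\{S=s\}.$$

We have $\Lambda_{\rm sec}\le\Lambda\le\Lambda_{\max}$. Their base-2 logarithms are maximal leakages in bits [2], [3], applied to one individual as in [4]. For $\Lambda_{\rm sec}$, the seed stays secret. For $\Lambda$, it is disclosed after the task, for instance in an audit. For $\Lambda_{\max}$, it may take any value and be known in advance.

**Remark:** Each quantity bounds the factor by which the coalition can improve its chance of guessing any secret $W$ of the target, such as the range containing $q_i$. Indeed, $\sum_s\max_w\mathbb P\{W=w,S=s\}\le\max_w\mathbb P\{W=w\}\sum_s\sup_{X_i}\mathbb P\{S=s\}$, and the same holds conditionally on $\omega$.

### 2.3 Problem Formalization

We study

$$R^*(\lambda)=\inf\{R(\Psi):\Lambda\le\lambda\},$$

and define $R^*_{\rm sec}$ and $R^*_{\max}$ in the same way. For an integer $m\ge1$ and $h=2^m$, put

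$$\beta_m=\frac h{2h-1},\qquad\gamma_m=\frac{h-2}{2h-1}.$$

For $m\ge2$, also put

$$\alpha_m=\frac{\beta_m+\gamma_m\beta_{m-1}}{1+\gamma_m}=\frac{h(3h-4)}{6(h-1)^2}.\tag{2}$$

Then $\beta_m<\alpha_m<\beta_{m-1}$.

Throughout, $N$, $c_*$, $m$ and the differential privacy parameter $\delta>0$ are fixed, and $B$ is large. We write $L=\ln B$, and $\tilde O,\tilde\Omega,\tilde\Theta$ hide powers of $L$. The abbreviation *whp* means with probability $1-o(1)$. All estimates are uniform over policies and over the remaining parameters.

## 3 The GRE Bandit Algorithm

### 3.1 The Grid-Rounded Elimination Policy

GRE tests workers in batches, following [5], [6]. An ordinary elimination threshold moves with the leader's estimate, so well-placed rivals can measure that estimate. GRE rounds the threshold to a randomly shifted grid, a device from replicable learning [8]. It also commits at once to a clear leader. The target can then move the threshold only within a short interval, which rarely contains a grid point.

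Given $m\ge1$ and $1\le K\le B^{1/4}$, set $\rho=B^{\beta_m}K^{\gamma_m}$ and

$$n_1=\lceil\rho\rceil,\qquad n_{l+1}=\lceil\rho\sqrt{n_l}/K\rceil,\qquad w_l=4\sqrt{L/n_l}.$$

By induction, $n_l\ge\rho\ge\sqrt B$ and $n_l\ge\rho^{2-2^{1-l}}K^{-(2-2^{2-l})}$. In particular,

$$\rho\sqrt{n_m}\ge B.\tag{3}$$

### 3.2 The Detailed GRE Algorithm

**Algorithm 1** GRE$(m,K)$

1. Draw the seed: independent $U_l$ uniform on $[0,1)$ and Laplace variables $\xi_{j,l}$ of scale $1/\delta$. Set $A=\mathcal N$.
2. For $l=1,\dots,m$, as long as $|A|>1$:
   - Recruit each $j\in A$, in index order, $n_l$ times. Let $\hat\theta_j$ be the sum of these QoCs and $\xi_{j,l}$, divided by $c_jn_l$. Let $\hat\theta_{\max}=\max_{j\in A}\hat\theta_j$.
   - If $l=m$, or only one worker has $\hat\theta_j\ge\hat\theta_{\max}-w_l$, keep only the worker with the largest estimate, breaking ties by index.
   - Otherwise, let $\tau$ be the largest point of $Kw_l(\mathbb Z+U_l)$ that is at most $\hat\theta_{\max}-w_l$. Keep the workers with $\hat\theta_j\ge\tau$.
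3. Recruit the remaining worker repeatedly.

The platform stops at the first recruitment that it cannot afford. We analyze the batches as if they were all completed, since truncation adds neither recruitments nor possible schedules.

### 3.3 Performance Analysis

**Theorem 3.1.** *GRE$(m,K)$ has $\Lambda\le2m+2^{m+1}/K$. If $N=2$, it has $\Lambda_{\max}\le2m$. If the Laplace variables are kept secret, its schedule is also $\delta$-differentially private with respect to any single QoC.*

*Proof:* Fix the target $i$, the strategy $\sigma$ and the Laplace variables. The history of active sets determines the rivals' estimates in batch $l$. Suppose that $l<m$ and that $i$ and some rival are active. Let $y$ be the largest rival estimate, and let the target's estimate $x$ range over $\mathbb R$. The next active set is of one of three kinds.

First, it may be $\{i\}$. This leads to one schedule.

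Second, it may exclude $i$. Then $x\le y$, so $\tau$ does not depend on $x$. If a second rival is within $w_l$ of $y$, the new set consists of the rivals with estimates at least $\tau$. Otherwise, exclusion requires $x<y-w_l$, and only the leading rival remains. In either case there is just one such set. The target has no further influence, so this also leads to one schedule.

Third, it may contain $i$ and a rival. Then $\hat\theta_{\max}-w_l\in[y-w_l,y]$. There is only one such set unless a grid point lies in $(y-w_l,y]$. That event has probability $1/K$ and allows at most two sets.

Let $T_l$ be the largest expected number of schedules extending a history at batch $l$. Later grid shifts are independent of $U_l$, so

$$T_m\le2,\qquad T_l\le2+(1+1/K)T_{l+1}.$$

Hence $T_l\le2^{m-l+2}-2$, and $T_1\le2m+K^{-1}\sum_{l\ge2}T_l\le2m+2^{m+1}/K$. For $N=2$, the only set of the third kind is $\{1,2\}$, so the count is at most $2m$ for every seed.

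Finally, fix the grid shifts and a history of active sets. Each QoC enters at most one noisy sum. By the Laplace mechanism [11], changing it alters the probability of that history by a factor of at most $e^\delta$. ■

**Theorem 3.2.** *GRE$(m,K)$ has regret $O(B^{\beta_m}K^{\gamma_m}\sqrt L)$.*

*Proof:* By Hoeffding's inequality and the Laplace tail, an estimate in batch $l$ errs by more than $w_l/2$ with probability at most $2B^{-2}+e^{-\delta\sqrt{n_lL}}\le3B^{-2}$. Such errors contribute $O(1)$ to the regret.

Without them, a best worker survives every batch $l<m$, and each survivor has gap at most $(K+2)w_l$. The final worker has gap at most $w_m$. Less than $c_*$ of the budget is unspent. By (1) and (3), the regret is

$$O\Big(n_1+\sum_{l<m}Kw_ln_{l+1}+Bw_m\Big)=O(\rho\sqrt L).\qquad■$$

The leakage above $2m$ can be offset by occasionally using one batch fewer.

**Corollary 3.3.** *For $m\ge2$ and $\epsilon\in[0,1]$,*

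$$R^*(2m+\epsilon)=\tilde O\big(\min\{B^{\alpha_m},B^{\beta_m}\epsilon^{-\gamma_m}\}\big),\qquad R^*(2m-\epsilon)\le R^*(2m)+\tilde O(\epsilon B^{\beta_{m-1}}).$$

*Proof:* Put $p=B^{\alpha_m-\beta_{m-1}}\ge B^{-1/6}$. For $\eta\in[p,1]$, the policy $\Psi_\eta=\mathrm{GRE}(m,2^{m+1}/\eta)$ has $\Lambda\le2m+\eta$ and regret $\tilde O(B^{\beta_m}\eta^{-\gamma_m})$. By (2), $B^{\beta_m}p^{-\gamma_m}=B^{\alpha_m}$. This proves the first bound for $\epsilon\ge p$.

The policy $\Psi'=\mathrm{GRE}(m-1,2^m)$ has $\Lambda\le2m-1$ and regret $\tilde O(B^{\beta_{m-1}})$. Run $\Psi'$ with probability $p$ and $\Psi_p$ otherwise. The mixture has

$$\Lambda\le p(2m-1)+(1-p)(2m+p)\le2m$$

and regret $\tilde O(B^{\alpha_m})$, which covers $\epsilon<p$. For the second bound, run $\Psi'$ with probability $\epsilon$ and a policy with $\Lambda\le2m$ otherwise. ■

## 4 The Matching Lower Bound

Fix any policy and let $R=\max\{1,R(\Psi)\}$. We first show that low regret forces $2m$ different schedules, leaving almost no room for others. We then raise two workers' qualities in small alternating steps without changing the schedule. The third worker falls far behind but is recruited as often as before, which costs regret.

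### 4.1 The Test Instances

Put $\theta_0=1/(2c_*)$ and $G=1/(16c_*)$. At a *point* $x\in[-4G,4G]^3$, worker $j\le3$ has a Bernoulli record with density $\theta_0+x_j$. Thus $q_j\in[1/(4c_*),3/4]$. All other workers have QoC zero. For $N=2$, omit the third coordinate.

We couple all points by using the same seed and setting $X_{j,k}=\mathbf 1\{Y_{j,k}\le q_j\}$, with common independent uniform variables $Y_{j,k}$. Let $S(x)$ be the resulting schedule. Worker $j$ *wins* if $c_jz_j>B/2$. At most one worker wins.

**Lemma 4.1.** *Let $0<g\le G$, $t>0$ and $j\le3$.*

*(a) If $j$ has gap at least $g$, then $\mathbb P\{z_j\ge t\}\le R/(gt)$ and $\mathbb P\{j\text{ wins}\}\le2R/(gB)$.*

*(b) If $j$ leads all other workers by at least $g$, then $\mathbb P\{j\text{ does not win}\}\le2R/(gB)$.*

*(c) If $x\in[-3G,3G]^3$, $j$ has gap at most $g$, and $t\le\min\{1/(g^2L),B/(2c_*)\}$, then $\mathbb P\{z_j\le t\}=O(R/(gB))$.*

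*Proof:* Parts (a) and (b) follow from (1) and Markov's inequality, as $\theta_*\ge G$.

For (c), raise $x_j$ to $\max_ax_a+g$, and call the new law $\mathbb P'$. The event $E=\{z_j\le t\}$ has $\mathbb P'(E)\le2R/(gB)$ by (b). It depends on $X_j$ only through the first $\lfloor t\rfloor$ entries.

The log-likelihood ratio $\ell=\ln(d\mathbb P/d\mathbb P')$ of one entry satisfies $|\ell|\le Cg$ for a constant $C$, and $\mathbb E'\ell\le0$. Hoeffding's lemma gives $\mathbb E'e^{L\ell}\le e^{L^2C^2g^2/2}$. By Hölder's inequality with exponent $L$,

$$\mathbb P(E)\le e^{LtC^2g^2/2}\Big(\frac{2R}{gB}\Big)^{1-1/L}=O\Big(\frac R{gB}\Big),$$

where we used $2R/(gB)\ge1/B$. ■

We will often use

$$g_\circ=RL/B,\qquad t_\circ=B^2/(R^2L^3).\tag{4}$$

If $\sqrt B\le R\le B^{2/3}$, Lemma 4.1 shows that a worker leading by $g_\circ$ wins whp. It also shows that a worker with gap $g_\circ$ whp does not win but is recruited more than $t_\circ$ times.

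### 4.2 Rigid Lines

A *line* is obtained by choosing a target $i\le3$, fixing the other coordinates in $[-2G,2G]$, and varying $x_i\in[-3G,3G]$. Its *pacer* $j$ is a rival with the largest coordinate. The rivals' records are the same along a line and are independent of the seed. Conditionally on these records, the rivals follow a coalition strategy. Hence the expected number of values of $S$ on a line is at most $\Lambda$.

For a fixed integer $k\ge2$, put $r=B^{\beta_{k-1}}$ and

$$g_l=Gr^{-(1-2^{1-l})}\quad(1\le l\le k),\qquad t_l=r^{2-2^{1-l}}/L\quad(1\le l<k),$$

with $t_0=-1$ and $t_k=\infty$. On a given line, every schedule has exactly one of $2k$ *types*:

- type $(+,l)$, if the target wins and $t_{l-1}<z_j\le t_l$;
- type $(-,l)$, if the target does not win and $t_{l-1}<z_i\le t_l$.

The *reference points* of the line are those with $x_i-x_j=\pm g_l$.

**Lemma 4.2.** *If $x_i-x_j=\pm g$ with $g\in[g_l/2,g_l]$, then $S(x)$ has type $(\pm,l)$ with probability $1-O(RL/r)$. Consequently,*

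$$\Lambda_{\rm sec}\ge2k-O(RL/B^{\beta_{k-1}}).\tag{5}$$

*Proof:* We have $g_lB\ge g_kB=Gr$. For $l<k$, we also have $g_lt_l=Gr/L$, $t_l\le1/(g_{l+1}^2L)$ and $t_l=o(B)$. Lemma 4.1 now gives the first claim.

Given the rivals' records, sum over the reference points the probability of the corresponding type. The types are disjoint, so this sum is at most $\Lambda_{\rm sec}$. Averaging gives (5). ■

Taking $k=m+1$ gives the baseline

$$\Lambda_{\rm sec}\le2m+1\ \Longrightarrow\ R=\Omega(B^{\beta_m}/L).\tag{6}$$

For the rest of this section, let $k=m\ge2$ and assume $\Lambda\le2m+\epsilon$ with $\epsilon\in[0,1]$. Put

$$\eta=\epsilon+RL/r.$$

Call a line *rigid* if $S$ takes exactly one value of each type on it.

**Lemma 4.3.** *Each line is rigid with probability $1-O(\eta)$.*

*Proof:* Some type is missing with probability $p=O(RL/r)$. Let $p'$ be the probability that all types occur but the line is not rigid. Counting values gives $2m(1-p)+p'\le2m+\epsilon$. Hence $p+p'=O(\eta)$. ■

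### 4.3 Performance Limits with an Accomplice

Let $N\ge3$. Write $(x,y)$ for the point $(x,y,0)$. Let $H_y$ be the line on which only $x$ varies, and $V_x$ the line on which only $y$ varies. For nonnegative subscripts, take their pacers to be workers 2 and 1, respectively.

Given a step $v$ and a length $J$, define the *chain*

$$\mathcal C(g):\quad(g,0),\ (g,v),\ (g+v,v),\ (g+v,2v),\ \dots,\ (g+Jv,Jv).$$

Consecutive points share a line. The *lines of the chain* are these lines together with $H_0$. Worker 1 leads worker 2 by $g$ or $g-v$ throughout, while the gap of worker 3 grows to more than $Jv$.

**Lemma 4.4.** *If $N\ge3$, then $R=\tilde\Omega(B^{\beta_m}\eta^{-\gamma_m})$.*

*Proof:* By (6), we have $R\ge\sqrt B$ and may assume $\eta\le L^{-2}$. In particular, $R\le r/L^3$. Define

$$b_1=RL,\qquad b_{l+1}=2\eta RL^2\sqrt{b_lL}.$$

The finite thresholds satisfy $t_1=r/L$ and $t_{l+1}=(r/L)\sqrt{t_lL}$, so $b_l\le t_l$ for $l<m$.

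Say that a schedule has *level* $l$ if worker 1 wins and $t_{l-1}<z_2\le t_l$. For $x,y\ge0$, such a schedule has type $(+,l)$ on $H_y$ and type $(-,l)$ on $V_x$. Each of these lines, when rigid, therefore carries at most one schedule of level $l$.

Let $s_l=S(g_l,0)$. We prove by induction on $l\le m$ that

$$z_2(s_l)\le b_l\quad\text{and}\quad z_3(s_l)\le b_l\quad\text{whp}.\tag{7}$$

The case $l=1$ is Lemma 4.1(a). Suppose that (7) holds for some $l<m$, and set

$$w=1/\sqrt{b_lL},\qquad v=w/2,\qquad J=\lceil1/(\eta L)\rceil.$$

*Step 1: the parameters are in range.* Since $b_l\le t_l$, we have $w\ge g_{l+1}$. We also have $w\le g_l$. Otherwise Lemma 4.1(c) would give $z_2(s_l)>b_l$ whp, contradicting (7).

Further, $w\le B^{-1/4}$. This follows from $b_1\ge\sqrt B$ if $l=1$, and from $w\le g_2$ if $l\ge2$. As $J\le r/R\le B^{1/6}$, we get $Jv=o(1)$. Thus $\mathcal C(g_l)$ and $\mathcal C(w)$ stay in the permitted range.

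*Step 2: a good event.* Consider the following requirements.

- Every line of the two chains is rigid.
- The schedule at every point of $\mathcal C(g_l)$ has level $l$, and $s_{l+1}$ has level $l+1$.
- At every point of $\mathcal C(w)$, worker 1 wins and $b_l<z_2\le t_{l+1}$.

These comprise $O(J)$ events. Each fails with probability $O(\eta)$, by Lemmas 4.3, 4.2 and 4.1, respectively. For the last one, we use that worker 2 has gap in $[w/2,w]$ and that $w\ge g_{l+1}$. Since $J\eta=o(1)$, whp all of them hold together with (7).

*Step 3: both chains have constant schedules.* By rigidity, the schedule equals $s_l$ all along $\mathcal C(g_l)$. Hence $s_l$ is the unique schedule of level $l$ on each of $H_0,H_v,\dots,H_{Jv}$.

Every point of $\mathcal C(w)$ lies on one of these lines. Its schedule satisfies

$$t_{l-1}<z_2(s_l)\le b_l<z_2\le t_{l+1}.$$

It thus has level $l$ or $l+1$ and differs from $s_l$, so it has level $l+1$. By rigidity, the schedule is constant along $\mathcal C(w)$. Comparing on $H_0$ shows that it equals $s_{l+1}$.

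*Step 4: worker 3 is left behind.* At the last point of $\mathcal C(w)$, worker 3 has gap at least $Jv\ge w/(2\eta L)$. By Lemma 4.1(a), $z_3\le b_{l+1}$ there with probability at least $1-1/L$. So $z_3(s_{l+1})\le b_{l+1}$ whp.

Exchanging the roles of workers 2 and 3 leaves $s_l$ and $s_{l+1}$ unchanged and gives the same bound on $z_2$. This proves (7).

Finally, whp worker 1 wins in $S(g_\circ,0)$ and $z_2>t_\circ\ge(B/r)^2/L=t_{m-1}$. This schedule has level $m$, so whp it equals $s_m$ by the rigidity of $H_0$. Therefore $b_m>t_\circ$. With $h=2^m$, the recursion gives $b_m=\tilde O(R^{2-2/h}\eta^{2-4/h})$. Hence $R^{2h-1}\eta^{h-2}=\tilde\Omega(B^h)$. ■

We can now state the main result.

**Theorem 4.5.** *Let $m\ge2$. Uniformly in $\epsilon\in[0,1]$, which may depend on $B$,*

$$R^*(2m+\epsilon)=\begin{cases}\tilde\Theta(B^{\beta_m}),&N=2,\\[2pt]\tilde\Theta\big(\min\{B^{\alpha_m},\,B^{\beta_m}\epsilon^{-\gamma_m}\}\big),&N\ge3,\end{cases}$$

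*and $R^*(2m-\epsilon)=\tilde\Theta\big(R^*(2m)+\epsilon B^{\beta_{m-1}}\big)$. In particular, $R^*(2m)=\tilde\Theta(B^{\alpha_m})$ for every $N\ge3$.*

*Proof:* For $N=2$, use GRE$(m,1)$ and (6). The other upper bounds are Corollary 3.3.

For $N\ge3$, apply Lemma 4.4. If $\epsilon\ge RL/r$, then $\eta\le2\epsilon$ and $R=\tilde\Omega(B^{\beta_m}\epsilon^{-\gamma_m})$. Otherwise $\eta\le2RL/r$, so $R^{1+\gamma_m}=\tilde\Omega(B^{\beta_m}r^{\gamma_m})$. By (2), this means $R=\tilde\Omega(B^{\alpha_m})$.

The lower bound at $2m-\epsilon$ follows from the monotonicity of $R^*$ and from (5) with $k=m$. ■

**Remark:** Since $\Lambda\le\Lambda_{\max}$, an accomplice also costs a polynomial factor under every constraint $\Lambda_{\max}\le2m$ with $m\ge2$.

## 5 The Two-Bit Case

This section shows that the cost of an accomplice is not caused by disclosing the seed.

**Theorem 5.1.** *At two bits of leakage, the minimax regrets are those of Table 1, up to logarithmic factors.*

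TABLE 1: Minimax regret at two bits

| Constraint | $N=2$ | $N\ge3$ |
|---|---|---|
| $\Lambda_{\rm sec}\le4$ | $B^{4/7}$ | $B^{16/27}$ |
| $\Lambda\le4$ | $B^{4/7}$ | $B^{16/27}$ |
| $\Lambda_{\max}\le4$ | $B^{4/7}$ | $B^{3/5}$ |

The column $N=2$ follows from GRE$(2,1)$ and (6). Theorem 4.5 gives the middle row and the upper bound in the first row. Lemmas 5.2–5.4 prove the rest. In the lower bounds we use $k=2$, so that $r=B^{2/3}$ and $g_2=GB^{-1/3}$. By (6), $R\ge\sqrt B$.

### 5.1 A Seed That Stays Secret

**Lemma 5.2.** *If $N\ge3$ and $\Lambda_{\rm sec}\le4$, then $R=\tilde\Omega(B^{16/27})$.*

*Proof:* Assume $R\le B^{16/27}$. Put $\eta=RL/r$ and $n=\lceil RL\rceil$.

*Step 1: a substitute for rigidity.* Fix the rivals' records, or their distribution. Let $\mu_1,\dots,\mu_4,\nu$ be laws of the schedule induced by fixed or random target records. Let $E_1,\dots,E_4$ partition the schedules, and put $e=4-\sum_a\mu_a(E_a)$. For $F\subseteq E_1$, the leakage bound gives

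$$\nu(F)+\mu_1(E_1\setminus F)+\sum_{a>1}\mu_a(E_a)\le4.$$

That is, $\nu(F)\le\mu_1(F)+e$. For an arbitrary event $F$, applying this to $F\cap E_1$ and $F^c\cap E_1$ yields

$$|\nu(F)-\mu_1(F)|\le e+\nu(E_1^c).\tag{8}$$

*Step 2: an event whose probability changes slowly.* At the origin, whp one of workers 1, 2, 3 is recruited $n$ times, since otherwise the loss in (1) is $\Omega(B)$. Rename them so that, with probability at least $1/4$, worker 3 is the first of them to reach $n$ recruitments. Call this event $F$.

Let $f(X)=\mathbb P_\omega(F\mid X)$, and let $\phi(x)$ be its mean at the point $x$. The function $f$ depends only on the first $n$ entries of each record. Let $\mathbb E_j$ average over $X_j$ alone. Then

$$\frac{\partial\phi}{\partial x_j}=\frac{c_j}{q_j(1-q_j)}\,\mathbb E\Big[(f-\mathbb E_jf)\sum_{a\le n}(X_{j,a}-q_j)\Big].$$

The sum exceeds $\sqrt{nL}$ in absolute value with probability at most $2B^{-2}$. Hence

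$$|\partial\phi/\partial x_j|=O\big(\sqrt{nL}\;\mathbb E|f-\mathbb E_jf|+1/B\big).\tag{9}$$

Since $g_2\sqrt{nL}=o(1)$, we get $\phi(g_2,0,0)\ge1/4-o(1)$.

For $0\le y\le G$, the point $(y+g_2,y)$ is a reference point of both $H_y$ and $V_{y+g_2}$. Take either line, with target $j\in\{1,2\}$, and condition on the rivals' records. Apply (8) to its four reference points and their types, with $\mu_1$ belonging to $(y+g_2,y)$. Let $\nu$ be the law given $X_j$ as well. Then $\nu(F)=f$ and $\mu_1(F)=\mathbb E_jf$.

By Lemma 4.2, both $e$ and $\nu(E_1^c)$ have mean $O(\eta)$. Thus $\mathbb E|f-\mathbb E_jf|=O(\eta)$ for $j=1,2$. Put $D=RL/t_\circ=R^3L^4/B^2=o(1)$. Integrating (9) over $y\in[0,D]$ gives

$$\phi(D+g_2,D,0)\ge1/4-o(1)-O(D\eta\sqrt{nL}).\tag{10}$$

*Step 3: that probability must be small.* Consider the line through $(D+g_2,D,0)$ with target 3. Define its types using $t_\circ$ in place of $t_1$. By Lemma 4.1, the four points with $x_3-x_1\in\{\pm G,\pm g_\circ\}$ have their respective types whp.

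Let $\mu_1$ be the law at $x_3-x_1=-G$, so that $E_1=\{z_3\le t_\circ\}$. Let $\nu$ be the law at $x_3=0$. Lemma 4.1(a) gives $\mu_1(F)\le R/(Gn)=o(1)$ and $\nu(E_1^c)\le R/(Dt_\circ)=1/L$. By (8), $\nu(F)=o(1)$.

Comparing with (10), we obtain $D\eta\sqrt{nL}=\Omega(1)$. That is, $R^{9/2}=\tilde\Omega(B^{8/3})$. ■

### 5.2 A Guarantee for Every Seed

**Lemma 5.3.** *For every $N$, some policy has $\Lambda_{\max}\le4$ and regret $\tilde O(B^{3/5})$.*

*Proof:* Use two batches, of sizes $n_1=\lceil B^{3/5}\rceil$ and $n_2=\lceil B^{4/5}\rceil$, with estimates and widths $w_l$ as in GRE. Partition $\mathbb R$ into cells of length $d=B^{-1/5}$ with a uniform random shift. After the first batch, keep the workers whose estimates lie in the highest occupied cell. After the second, commit to the largest estimate.

The target's first estimate lies above, below or inside the rivals' highest cell. These cases allow one, one and two schedules, respectively.

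As in Theorem 3.2, estimation errors above $w_l/2$ contribute $O(1)$ to the regret. Without them, all survivors have gap at most $d+w_1$. A best worker is lost only if a cell boundary separates its estimate from the largest one, which has probability at most $w_1/d$. Even then, some survivor has gap at most $w_1$. The regret is therefore

$$O\big(n_1+(d+w_1)n_2+Bw_1^2/d+Bw_2\big)=\tilde O(B^{3/5}).\qquad■$$

**Lemma 5.4.** *If $N\ge3$ and $\Lambda_{\max}\le4$, then $R=\tilde\Omega(B^{3/5})$.*

*Proof:* Assume $R\le B^{3/5}$. Put $n=RL$, $w=1/\sqrt{nL}$ and $\zeta=R/(wB)$. Then $n<t_\circ$, $\zeta L=o(1)$ and $R/t_\circ=\zeta^2L\le\zeta$. Every line now carries at most four schedules.

*Step 1: four boundary lines.* Whp the four reference points of $V_{-G}$ give distinct schedules, which are then all of its values. Worker 1 has gap at least $G$ at these points. So whp every schedule on $V_{-G}$ has $z_1\le n$.

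On $V_G$, whp there are two schedules in which worker 2 wins. Whp there are two more in which it does not: $S(G,0)$ with $z_2\le n$, and $S(G,G-g_\circ)$ with $z_2>t_\circ$. So whp no schedule on $V_G$ has $n<z_2\le t_\circ$.

Let $\mathcal E$ be the event that these two conclusions hold, along with their counterparts with workers 1 and 2 exchanged. It holds whp.

*Step 2: sharper rigidity.* Fix $y\in[0,G/2]$. By Lemma 4.1, the following statements hold on $\mathcal E$, outside an event of probability $O(\zeta)$.

- In $S(-G,y)$, we have $z_1\le n$, so worker 1 does not win.
- In $S(y-w,y)$, worker 1 does not win and $z_1>n$.
- In $S(y+w,y)$, worker 1 wins and $z_2>n$.
- In $S(G,y)$, worker 1 wins and $z_2\le t_\circ$, hence $z_2\le n$.

Thus $H_y$ is rigid for the types defined with $n$ in place of $t_1$. The same holds for each $V_x$ with $x\in[0,G/2]$.

*Step 3: one long chain.* Take $\mathcal C(w)$ with $v=w/2$ and $J=\lceil1/(\zeta L)\rceil$. It stays in range, because $w/\zeta=B/(R^2L^2)=o(1)$. Since $J\zeta=o(1)$, whp all of its lines are rigid in the new sense, and at all of its points worker 1 wins and $z_2>n$. The schedule is then constant along the chain.

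Comparing on $H_0$, whp this schedule equals $S(g_\circ,0)$, which has $z_3>t_\circ$. At the last point, however, Lemma 4.1(a) gives $z_3\le RL/(Jv)\le2R^3L^4/B$ whp. By (4), $2R^5L^7>B^3$. ■

## 6 Related Works

The budgeted model goes back to Tran-Thanh et al. [17], and the manipulating worker to Zhao et al. [1]. Later work determines the optimal regret under differential privacy for Bernoulli rewards [12] and studies joint differential privacy [13]. There the protected unit is one round's data, not an arm's record. Guo et al. [14] estimate rewards from a learner's actions, and Bongole et al. [15] give minimax-quantile lower bounds for private interactive decisions. Our leakage measures are taken from [2]–[4].

The closest regret bounds concern limited adaptivity. Perchet et al. [5] obtain the exponents $\beta_m$ for two-armed batched bandits, and our batch sizes adapt their recursion. Gao et al. [6] show that the exponents are the same for any fixed number of arms. Simchi-Levi and Xu [7] find phase transitions among these same exponents under switching constraints. The occurrences of $\beta_m$ in our theorems serve as a baseline. Our contribution is the separation between two and three arms, together with the exponents $\alpha_m$ and $3/5$, which lie outside that family. We know of no earlier bounds of this kind.

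Several tools have precedents. Randomly shifted grids appear in the work of Impagliazzo et al. [8], and the derivative estimate (9) is in the spirit of their coin lower bound. Esfandiari et al. [9] use random elimination thresholds for replicable bandits. List replicability [10] counts the likely schedules on one instance, whereas we count across all records of one worker. Our chains resemble the indistinguishability chains of distributed computing [16].

## 7 Discussion

The upper bounds allow every rival to act adaptively. The lower bounds use only two rivals with stationary Bernoulli qualities. Thus neither further accomplices nor adaptive manipulation changes the exponents.

Under the averaged measure $\Lambda$, the polynomial cost of collusion is confined to leakage levels polynomially close to an even integer. Theorem 4.5 says how much slack removes it. At two bits, for example, the rate starts to improve once $\epsilon$ exceeds $B^{-2/27}$. Under $\Lambda_{\max}$, leakage is an integer and fractional slack does not help.

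For $m\ge3$ and $N\ge3$, we have not determined $R^*_{\rm sec}(2m)$ or $R^*_{\max}(2m)$. The rate $B^{\alpha_m}$ is an upper bound for the first and a lower bound for the second, up to logarithms. We have also not optimized the logarithmic factors or the dependence on $N$ and $\delta$. All results are asymptotic, and we report no simulations.

## 8 Conclusion

We studied budgeted recruitment that limits what colluding rivals can learn about a worker's whole record. At leakage $\log_2(2m)$ bits, with the seed disclosed afterwards, one accomplice raises the minimax regret exponent from $\beta_m$ to $\alpha_m$. A mixture of two GRE policies attains this rate against any fixed number of rivals. At two bits, the optimal exponents are $4/7$ against a lone rival, $16/27$ against a coalition, and $3/5$ against a coalition when every seed must be safe.

## References

[1] H. Zhao, M. Xiao, J. Wu, Y. Xu, H. Huang, and S. Zhang, "Differentially private unknown worker recruitment for mobile crowdsensing using multi-armed bandits," *IEEE TMC*, DOI 10.1109/TMC.2020.2990221.

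[2] G. Smith, "On the foundations of quantitative information flow," in *FoSSaCS*, 2009.

[3] I. Issa, A. B. Wagner, and S. Kamath, "An operational approach to information leakage," *IEEE Trans. Inf. Theory*, vol. 66, no. 3, 2020.

[4] M. S. Alvim, M. E. Andrés, K. Chatzikokolakis, and C. Palamidessi, "On the relation between differential privacy and quantitative information flow," in *ICALP*, 2011.

[5] V. Perchet, P. Rigollet, S. Chassang, and E. Snowberg, "Batched bandit problems," *Annals of Statistics*, vol. 44, no. 2, 2016.

[6] Z. Gao, Y. Han, Z. Ren, and Z. Zhou, "Batched multi-armed bandits problem," in *NeurIPS*, 2019.

[7] D. Simchi-Levi and Y. Xu, "Phase transitions in bandits with switching constraints," arXiv:1905.10825.

[8] R. Impagliazzo, R. Lei, T. Pitassi, and J. Sorrell, "Reproducibility in learning," in *ACM STOC*, 2022.

[9] H. Esfandiari, A. Kalavasis, A. Karbasi, A. Krause, V. Mirrokni, and G. Velegkas, "Replicable bandits," arXiv:2210.01898.

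[10] M. Chen, A. Pavan, N. V. Vinodchandran, R. Wang, and L. Yang, "Regret-optimal list replicable bandit learning: Matching upper and lower bounds," in *ICLR*, 2025.

[11] C. Dwork, F. McSherry, K. Nissim, and A. Smith, "Calibrating noise to sensitivity in private data analysis," in *TCC*, 2006.

[12] A. Azize, Y. Wu, J. Honda, F. Orabona, S. Ito, and D. Basu, "Optimal regret of Bernoulli bandits under global differential privacy," arXiv:2505.05613.

[13] "The price of joint differential privacy in bandits," arXiv:2612.44592.

[14] W. Guo, K. K. Agrawal, A. Grover, V. Muthukumar, and A. Pananjady, "Learning from an exploring demonstrator: Optimal reward estimation for bandits," in *AISTATS*, 2022.

[15] R. Bongole, A. Zamani, T. J. Oechtering, and M. Skoglund, "Minimax quantile lower bounds for interactive statistical decision making with privacy," arXiv:2606.23096.

[16] M. J. Fischer and N. A. Lynch, "A lower bound for the time to assure interactive consistency," *Information Processing Letters*, vol. 14, no. 4, 1982.

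[17] L. Tran-Thanh, A. Chapman, E. M. de Cote, A. Rogers, and N. R. Jennings, "ϵ-first policies for budget-limited multi-armed bandits," in *AAAI*, 2010.
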